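# On the Universal Depth Law of Catastrophic Forgetting in Deep Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting in linear models is explained by the overlap between tasks, but the additional contribution of depth in nonlinear networks has not been determined. We determine it exactly for long streams of tasks obtained by rotating one dataset in a high-dimensional input space. Consider a bias-free ReLU network of depth $L$ and any width, trained by gradient flow while its inputs rotate at a small rate $\kappa$. We prove that its outputs at time $t$ on the task seen at time $s$ are asymptotically the labels multiplied by $(2-e^{-\kappa(t-s)})\,(t/s)^{(L-1)/(2L)}$. The first factor also occurs in linear regression. The second is unbounded, and its exponent does not depend on the width, the data or the starting weights. The same exponent appears when orthogonal tasks are learned by the smallest possible weight changes. There a linear model forgets nothing, whereas the average loss of the deep network tends to exactly $(L-1)^2/(L+1)$ times that of the zero predictor. We also prove that adversarial alignment emerges in nonlinear networks without regularization, and that weight decay on all layers except the first removes the factor caused by depth.

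---

Continual learning (CL) trains one model on a stream of tasks. Its main obstacle is catastrophic forgetting, the rise in the loss on earlier tasks during later training. In linear regression, forgetting is controlled by the angles between tasks, and tasks with orthogonal inputs do not interfere (Evron et al., 2022).

Deep networks behave differently. Mirzadeh et al. (2022) gave two orthogonal tasks on which a two-layer linear network forgets. Bindra and Panwar (2026) used a conservation law to compute how learning one orthogonal item amplifies an old mode of a balanced deep linear network. Quantitative theories for nonlinear networks mostly rely on large width or a single hidden layer (Shan et al., 2024; Graldi et al., 2025; Taheri et al., 2025). At finite width and arbitrary depth, Schliserman et al. (2026) related regularized CL to sequential projections. They proved local convergence on recurring tasks and showed that global convergence can fail.

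Peng et al. (2025) proposed a mechanism specific to deep networks, *adversarial alignment*: new-task updates concentrate on the few sharp directions of the old-task loss. They proved it for the first gradient on a randomly rotated task, in a deep linear network trained with weight decay. They left open nonlinear networks, later training steps and higher-order terms, and suggested that weight decay may be unnecessary. The question behind their work is how much forgetting is caused by depth itself.

We answer this question for a stream of rotated tasks whose data occupy a small part of the input space. We obtain (1) the exact asymptotic outputs on old tasks, (2) adversarial alignment of the accumulated update in nonlinear networks, (3) a common cause of both, and (4) a provable mitigation. All layers are trained, and we use no linearization, width limit or balanced initialization. To our knowledge, this is the first exact long-run forgetting law for ReLU networks of arbitrary finite width and depth.

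The main observation is that rotating the inputs acts as weight decay on the first layer alone. The other layers compensate by growing, and their growth amplifies everything the first layer stored earlier. Our proofs build on the norm conservation of Du et al. (2018), the normalized margin of Lyu and Li (2020), and the approach to directional convergence of Ji and Telgarsky (2020). The last two concern a single classification task, where the loss drives all layers to infinity. Here the loss is quadratic, and part of the weights shrinks while the rest diverges, which requires a different Lyapunov function.

## 1 Results

### 1.1 Preliminary

We study networks
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(a)=\max(a,\beta a),\quad \beta\in[0,1],$$
with depth $L\ge2$, arbitrary widths and $p$ outputs. This covers ReLU, leaky ReLU and linear networks. We call $\phi=(W_2,\dots,W_L)$ the *shared layers*, and set
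$$q=L-1,\qquad \gamma=\frac{L-1}{2L}.$$
All norms are Euclidean or Frobenius.

Fix any data $Z\in\mathbb R^{k\times n}$ and nonzero labels $Y\in\mathbb R^{p\times n}$. Task $t$ has inputs $X_t=V_tZ$ and labels $Y$, where $V_t$ embeds $\mathbb R^k$ isometrically in the input space. Its loss is $\mathcal L_t(\theta)=\frac12\|f_\theta(X_t)-Y\|^2$.

Task $t$ sees the first layer only through the *code* $H=W_1V_t$. Let $F(H,\phi)$ be the outputs on $Z$ of the network with first layer $H$, and let $\Lambda=\frac12\|F-Y\|^2$. Then $\mathcal L_t(\theta)=\Lambda(W_1V_t,\phi)$.

**Assumption 1.** The initial weights fit task $0$, and the first layer vanishes off its input space. That is, $W_1(0)=H_0V_0^\top$ and $F(H_0,\phi_0)=Y$. We write $h_0=\|H_0\|^2$ and $r_0=\|\phi_0\|$.

We make this assumption throughout and consider three protocols, made precise in Section 3.

- **I. Continuous drift.** Time is continuous, $V_s^\top V_t=e^{-\kappa|t-s|}I$, and the weights follow gradient flow on the current loss. Set $\mu_\Delta=2-e^{-\kappa\Delta}$.
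- **II. Orthogonal tasks.** Time is discrete, $V_s^\top V_t=0$ for $s\ne t$, and $\theta(t)$ is any point closest to $\theta(t-1)$ that fits task $t$. Set $\mu_\Delta=1$.
- **III. Correlated tasks.** Time is discrete, $V_s^\top V_t=\rho^{|t-s|}I$ with $0<\rho<1$, and $n=p=1$. Each task is trained to convergence by gradient flow. Set $\mu_\Delta=1+\rho-\rho^{\Delta+1}$.

### 1.2 The Depth Law of Forgetting

For $0<s\le t$, define
$$\operatorname{Err}(s,t)=\left\|\frac{f_{\theta(t)}(X_s)}{\mu_{t-s}\,(t/s)^{\gamma}}-Y\right\|.$$
When this is small, the outputs on the old task satisfy
$$f_{\theta(t)}(X_s)\approx\underbrace{\mu_{t-s}}_{\text{data factor}}\cdot\underbrace{(t/s)^{(L-1)/(2L)}}_{\text{depth factor}}\cdot Y. \tag{1}$$

**Theorem 1 (Depth law under gradient flow).** There is $\kappa_0>0$, depending only on the architecture, the data and $(H_0,\phi_0)$, such that for $0<\kappa\le\kappa_0$ every trajectory of Protocol I satisfies
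$$\lim_{s\to\infty}\ \sup_{t\ge s}\ \operatorname{Err}(s,t)=0.$$
Moreover, $\|\phi(t)\|^{2L}/t$ has a finite positive limit, and $\phi(t)/\|\phi(t)\|$ converges.

Thus the loss on the current task tends to zero, while the loss on each sufficiently late past task grows like $t^{1-1/L}$. The same exponent $\gamma$ governs discrete tasks.

**Theorem 2 (Depth law for discrete tasks).** For every trajectory of Protocol II or III and every $R>1$,
$$\lim_{s\to\infty}\ \sup_{s\le t\le Rs}\ \operatorname{Err}(s,t)=0.$$

**Corollary 3 (Average forgetting).** In the setting of either theorem, let $\mu=\lim_{\Delta\to\infty}\mu_\Delta$. Averaging uniformly over past tasks $s\in(0,t]$,
$$\lim_{t\to\infty}\operatorname*{avg}_{s}\frac{\|f_{\theta(t)}(X_s)-Y\|^2}{\|Y\|^2}=\mu^2L-\frac{4\mu L}{L+1}+1 .$$
For orthogonal tasks this equals $(L-1)^2/(L+1)$. In all three protocols,
$$\lim_{t\to\infty}\ \min_{a\in\mathbb R}\ \operatorname*{avg}_{s}\frac{\|a f_{\theta(t)}(X_s)-Y\|^2}{\|Y\|^2}=\left(\frac{L-1}{L+1}\right)^2 .$$

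On orthogonal tasks, a single-layer model has average forgetting $0$. Depths $2$, $3$ and $4$ give $1/3$, $1$ and $9/5$. From depth $4$ on, the network is therefore worse on its past tasks than the zero predictor, although every update was as small as possible. The second limit shows that rescaling the outputs does not repair the damage.

### 1.3 Existence of Adversarial Alignment in Nonlinear Networks

Peng et al. (2025) measure the alignment of an update $\Delta$ with a positive semidefinite matrix $Q$ by
$$\alpha(Q,\Delta)=\dim\Delta\cdot\frac{\Delta^\top Q\Delta}{\operatorname{tr}Q\cdot\|\Delta\|^2}.$$
An isotropic random update has mean alignment $1$, and the maximum possible is $\dim\Delta$.

A *Jacobian of task $s$* is the $\phi$-block $J$ of an element of the Clarke Jacobian of $F$ at $(W_1(s)V_s,\phi(s))$. The Gauss–Newton matrix $J^\top J$ has rank at most $np$, and its range consists of the sharp directions of that task.

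**Theorem 4 (Alignment).** In the setting of Theorem 1, let $\Delta=\phi(t)-\phi(s)$. The following hold, with limits as $s\to\infty$ uniform in $t\ge2s$.

1. For every Jacobian $J$ of task $s$,
$$\alpha(J^\top J,\Delta)\ \ge\ (1-o(1))\,\frac{\|Y\|^2}{2p\|Z\|^2\,h_0\,(r_0^2/q+qh_0)^{q}}\cdot\dim\phi .$$
2. For $s$ in a set of density one, the angle between $\Delta$ and the range of $J^\top J$ tends to zero for some Jacobian $J$ of task $s$.
3. Every layer of $\lim_{t\to\infty}\phi(t)/\|\phi(t)\|$ has rank at most $n$.

The coefficient of $\dim\phi$ involves the initial norms but not the widths. For bounded initial norms, the alignment therefore has the largest possible order. By the second statement, asymptotically all of the accumulated update lies in at most $np$ sharp directions. By the third, low rank arises without a regularizer.

### 1.4 Cause of the Depth Law

We outline the argument for Protocol I. The proofs are in the appendices.

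First, the code $H(t)=W_1(t)V_t$ continually loses the part of $W_1$ from which the inputs have moved away. As a result, $(H,\phi)$ follows exactly the gradient flow of
$$E(H,\phi)=\Lambda(H,\phi)+\tfrac{\kappa}{2}\|H\|^2. \tag{2}$$

Second, $\Lambda$ is unchanged by $(H,\phi)\mapsto(b^{-q}H,b\phi)$. The flow can therefore keep reducing the penalty by enlarging the shared layers, and
$$\frac{d}{dt}\left(\|\phi\|^2-q\|H\|^2\right)=2q\kappa\|H\|^2 .$$
If $\|H\|$ remains of order $\|\phi\|^{-q}$, then $\|\phi\|$ grows like $t^{1/(2L)}$.

Third, old codes remain stored in $W_1$ at the scale at which they were written. If the direction of $\phi$ converges, their outputs are multiplied by $(\|\phi(t)\|/\|\phi(s)\|)^q\approx(t/s)^\gamma$. The main work is to prove both conditions along every trajectory of a nonsmooth, nonconvex flow that diverges.

### 1.5 Mitigation of the Depth Factor

**Proposition 5.** Let $\kappa,\lambda>0$, and add the term $-\lambda\phi$ to $\dot\phi$ in Protocol I. Then the current outputs converge to some $F_\infty$ with $\|F_\infty-Y\|^2\le\kappa h_0+\lambda r_0^2$, and
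$$\lim_{s\to\infty}\ \sup_{t\ge s}\|f_{\theta(t)}(X_s)-\mu_{t-s}F_\infty\|=0.$$
The same holds for a single-layer model, with $\phi$ empty and $r_0=0$.

Any positive decay on the shared layers thus reduces (1) to its single-layer form, up to a small fitting error. The remaining factor tends to $2$ with the age of the task, so a single rescaling removes it.

## 2 Discussion

Equation (1) splits forgetting into a factor determined by task overlap and a factor determined by depth. It describes the outputs themselves, so it accounts for all orders of the loss expansion. The accompanying growth in norm and reduction in rank agree qualitatively with the observations of Dohare et al. (2024) on long streams of permuted tasks.

Our results have four limitations.

1. Tasks share their labels and output layer and differ by a rotation. The networks have no biases or normalization.
2. The law is asymptotic. We give no bound on its onset, which may depend on the width. In Protocol I, the input dimension tends to infinity before time does.
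3. Forgetting is measured by the squared loss and occurs through amplification. For one-hot labels, Theorem 1 implies that the predicted training classes of late tasks are preserved. It therefore does not explain loss of accuracy.
4. For discrete tasks with several examples, we treat minimal updates only. Gradient flow on such tasks remains open.

A natural next question is what replaces (1) when the number of tasks is comparable to the input dimension, so that old codes are overwritten as well as amplified.

## 3 Methods

### 3.1 Definition of the Training Dynamics

We write $\partial$ for the Clarke subdifferential, which is the convex hull of limits of gradients. Gradient flow on $\mathcal L_t$ means
$$W_1(t)=W_1(0)-\int_0^tG(\tau)V_\tau^\top d\tau,\qquad \phi(t)=\phi_0-\int_0^tg(\tau)\,d\tau, \tag{3}$$
where $(G,g)$ is locally integrable and $(G(t),g(t))\in\partial\Lambda(W_1(t)V_t,\phi(t))$ almost everywhere. Protocol III uses the same flow with $V$ fixed during each task. Solutions need not be unique, and our results cover all of them.

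### 3.2 Assumptions of Theoretical Results

The condition on $W_1(0)$ holds if task $0$ was learned from a first layer supported on its input space, because gradient updates preserve that support. The condition $\kappa\le\kappa_0$ says that learning is fast relative to the drift. Protocol II is the sequential projection model of Evron et al. (2022) and Schliserman et al. (2026).

Protocols II and III can be run up to time $T$ in dimension $k(T+1)$. Take $V_t=\rho V_{t-1}+\sqrt{1-\rho^2}\,U_t$, where $U_t$ is an orthonormal frame orthogonal to all earlier ones and $\rho=0$ in Protocol II.

Protocol I is realized in $L^2(\mathbb R;\mathbb R^k)$ by $(V_ta)(\tau)=\sqrt{2\kappa}\,e^{-\kappa(t-\tau)}\mathbf 1_{\tau\le t}\,a$. It is also the high-dimensional limit of random rotations. Let $\Xi_t\in\mathbb R^{d\times k}$ have independent stationary Ornstein–Uhlenbeck entries with covariance $e^{-\kappa|t-s|}/d$, and put $V_t=\Xi_t(\Xi_t^\top\Xi_t)^{-1/2}$. Each $V_t$ is then a uniformly random frame.

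**Proposition 6.** Fix $T,\varepsilon>0$. With probability tending to one as $d\to\infty$, for every solution of (3) with these random frames, the pair $(W_1(t)V_s,\phi(t))$ is within $\varepsilon$ of that of some trajectory of Protocol I, uniformly over $0\le s\le t\le T$.

## References

- J. S. Bindra and S. Panwar. Novelty geometry, plasticity locus, and interference in hierarchical neural networks. arXiv:2611.38623, 2026.
- J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007. arXiv:math/0601530.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 2024.
- S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
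- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- J. Graldi, A. Breccia, G. Lanzillotta, T. Hofmann and L. Noci. The importance of being lazy: Scaling limits of continual learning. arXiv:2506.16884, 2025.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. ICML, 2022.
- Z. Peng, J. Zhang, J. Guo, L. Qi, Y. Gao and Y. Shi. On the implicit adversariality of catastrophic forgetting in deep continual learning. arXiv:2510.09181, 2025.
- M. Schliserman, G. Buzaglo, I. Evron and D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.
- H. Shan, Q. Li and H. Sompolinsky. Order parameters and phase transitions of continual learning in deep neural networks. arXiv:2407.10315, 2024.
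- H. Taheri, A. Ghosh and A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.

## A Technical Lemmas

For $z=(H,\phi)$ with $\phi\neq0$, write
$$h=\|H\|^2,\quad r=\|\phi\|,\quad \omega=\phi/r,\quad A=r^qH,\quad e=(-qH,\phi).$$
Along a trajectory, $z_t=z(t)=(W_1(t)V_t,\phi(t))$, and likewise for the other quantities. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants. Identities involving time derivatives hold almost everywhere.

We use two published results about a locally Lipschitz semialgebraic function $\Psi$.

**Chain rule** (Davis et al., 2020, Theorem 5.8). If $z(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}\Psi(z)=\langle\xi,\dot z\rangle$ for all $\xi\in\partial\Psi(z)$.

**Kurdyka–Łojasiewicz (KL) inequality** (Bolte et al., 2007, Theorem 11 of the arXiv version, applied to the lower semicontinuous extension). Let $\Psi$ be bounded below on a bounded open semialgebraic set. There are $\nu>0$ and a continuous increasing semialgebraic $\psi:[0,\nu)\to[0,\infty)$, of class $C^1$ on $(0,\nu)$ and with $\psi(0)=0$, such that on this set
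$$\psi'(\Psi(z))\,\|\xi\|\ge1\qquad\text{whenever }0<\Psi(z)<\nu,\ \xi\in\partial\Psi(z).$$
The Puiseux expansion of $\psi$ then gives $\Psi^{1-\delta}\le C\|\xi\|$ for every sufficiently small $\delta>0$, after reducing $\nu$.

**Lemma 1 (Scaling).** The map $F$ is locally Lipschitz and semialgebraic, and satisfies the following.

1. $F(aH,b\phi)=ab^qF(H,\phi)$ for $a,b>0$. Hence $F(z)=F(A,\omega)$, and $\|F(z)\|\le\|Z\|\|A\|$.
2. Every Clarke Jacobian $(J_H,J_\phi)$ of $F$ satisfies $J_HH=F$ and $J_\phi\phi=qF$.
3. If $(G,g)\in\partial\Lambda(z)$, then $\langle(G,g),e\rangle=0$ and $(r^{-q}G,rg)\in\partial\Lambda(A,\omega)$.

*Proof.* The activation is piecewise linear, positively homogeneous and $1$-Lipschitz, which gives the regularity of $F$ and part 1. Differentiating in $a$ and $b$ gives part 2 and the orthogonality in part 3 at points of differentiability. These identities pass to limits and convex hulls. The last claim follows from the invariance of $\Lambda$ under the linear map $(H,\phi)\mapsto(b^qH,\phi/b)$, with $b$ fixed at the value $r$. ∎

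**Lemma 2 (From weights to outputs).** In any protocol, let $\mathcal P$ be a set of pairs $s\le t$. Suppose that:

- (a) $A_s$ is bounded and $F(z_s)\to Y$;
- (b) $r_t^{2L}\asymp1+t$, and $r_t^{2L}/t$ converges;
- (c) $\|W_1(t)V_s\|\le C\|H_s\|$ for all $s\le t$, and $W_1(t)V_s=\mu_{t-s}H_s+o(\|H_s\|)$ as $s\to\infty$, uniformly in $t\ge s$;
- (d) $\omega_t-\omega_s\to0$ as $s\to\infty$, uniformly over $\mathcal P$.

Then $\operatorname{Err}(s,t)\to0$ uniformly over $\mathcal P$, and $\|f_{\theta(t)}(X_s)\|\le C(t/s)^\gamma$ for all $0<s\le t$.

*Proof.* By Lemma 1,
$$f_{\theta(t)}(X_s)=\mu_{t-s}\,(r_t/r_s)^q\,F\!\left(\mu_{t-s}^{-1}\,r_s^q\,W_1(t)V_s,\ \omega_t\right),$$
where $1\le\mu_{t-s}\le2$. The argument of $F$ is bounded, and over $\mathcal P$ it equals $(A_s,\omega_s)+o(1)$. Since $F$ is Lipschitz on bounded sets, the last factor is bounded, and over $\mathcal P$ it equals $Y+o(1)$. By (b), $(r_t/r_s)^q$ is always at most $C(t/s)^\gamma$, and equals $(1+o(1))(t/s)^\gamma$ uniformly in $t\ge s$. ∎

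## B Theoretical Results for Continuous Drift

### B.1 Reducing Input Drift to Weight Decay

**Lemma 3.** The trajectories of Protocol I correspond exactly to the solutions of $\dot z\in-\partial E(z)$ with $z(0)=(H_0,\phi_0)$, where $E$ is defined in (2). They exist for all time and satisfy $\dot E=-\|\dot z\|^2$. For $s\le t$,
$$W_1(t)V_s=e^{-\kappa(t-s)}H(t)+2\kappa\int_s^te^{-\kappa(\tau-s)}H(\tau)\,d\tau. \tag{4}$$

*Proof.* Multiplying (3) by $V_s$ gives
$$W_1(t)V_s=e^{-\kappa s}H_0-\int_0^te^{-\kappa|s-\tau|}G(\tau)\,d\tau. \tag{5}$$
Taking $s=t$ yields $\dot H=-G-\kappa H$, so $\dot z\in-\partial E$. Conversely, a solution $z$ defines $G=-\dot H-\kappa H$ and hence $W_1$, and (5) recovers $W_1(t)V_t=H(t)$.

Local solutions exist because $\partial E$ is upper semicontinuous with nonempty compact convex values. The chain rule gives $\dot E=-\|\dot z\|^2$. Thus $\|z(t)-z(0)\|^2\le tE(0)$, which excludes blow-up.

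For $t\ge s$, (5) gives $W_1(t)V_s=H(s)+\int_s^te^{-\kappa(\tau-s)}(\dot H+\kappa H)\,d\tau$. Integration by parts gives (4). ∎

### B.2 Inductive Bias of the Drifting Flow

Define the following functions of $z$:
$$K=\kappa h,\qquad S=r^2-qh+(q+q^2)h_0,\qquad M=S^qE/\kappa .$$
Then $2E=2\Lambda+K$ and $\nabla S=2e$. Also $E>0$, because $Y\neq0$. The initial value $M(0)=h_0(r_0^2+q^2h_0)^q/2$ does not depend on $\kappa$.

Since $E\le E(0)=\kappa h_0/2$, we have $h\le h_0$ along the flow. Hence
$$r^2\le\|e\|^2\le S\le r^2+(q+q^2)h_0. \tag{6}$$
By Lemma 1, $\langle e,\dot z\rangle=qK$. Therefore
$$\dot S=2qK,\qquad \dot z=\frac{qK}{\|e\|^2}\,e+v\quad\text{with } v\perp e. \tag{7}$$
The vector $v$ is the motion that is not a pure rescaling. We measure it by $\chi=\sqrt S\,\|v\|/E$.

**Lemma 4 (Almost monotonicity).** There are $\kappa_0>0$ and a rational $\delta\in(0,1/q]$ such that, for $\kappa\le\kappa_0$ and all times,
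$$c\le M\le2M(0),\quad c\le\|A\|^2\le4M(0),\quad r\ge c,\quad r^2\asymp S,\quad K\asymp E, \tag{8}$$
$$\Lambda/E\le CE^\delta(1+\chi), \tag{9}$$
$$\dot M/M\le\frac ES\left(-\frac{\chi^2}2+CE^\delta\right). \tag{10}$$
The constants do not depend on $\kappa$.

*Proof.* Apply the KL inequality to $\Lambda$ on a ball containing $\{\|A\|^2\le4M(0),\ \|\omega\|=1\}$. This gives $\nu$ and a rational $\delta\le1/q$, both independent of $\kappa$. Take $\kappa$ so small that $E(0)<\min(\nu,1,\|Y\|^2/8)$. We work on the maximal initial interval on which $M\le2M(0)$, and show at the end that it is infinite.

*Step 1: proof of (8).* Since $\Lambda\le\|Y\|^2/8$, we have $\|F\|\ge\|Y\|/2$, and hence $\|A\|\ge c$. Together with $h\le h_0$, this gives $r\ge c$. Then (6) gives $r^2\asymp S$. Next, $\|A\|^2\le S^qh\le2M$. Finally,
$$2E\ge K=\kappa\|A\|^2r^{-2q}\ge c\kappa S^{-q}=cE/M\ge cE.$$

*Step 2: proof of (9).* The subgradient used by the flow is $(G,g)=-\dot z-\kappa(H,0)$. Since $\|e\|^2=r^2+q^2h$, (7) gives
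$$\|G\|\le2\kappa\|H\|+\|v\|,\qquad \|g\|\le qK/r+\|v\|.$$
Now apply the KL inequality at $(A,\omega)$, using Lemma 1. We have $\kappa r^{-q}\|H\|=K/\|A\|$ and $r^{-q}\le Cr$, so
$$\Lambda^{1-\delta}\le C\left(r^{-q}\|G\|+r\|g\|\right)\le C(K+r\|v\|)\le CE(1+\chi).$$
This also holds when $\Lambda=0$. Multiplying by $\Lambda^\delta/E\le E^\delta/E$ gives (9).

*Step 3: proof of (10).* By (6) and (7), $\|\dot z\|^2\ge\|v\|^2+q^2K^2/S$. Hence
$$\frac{\dot M}M=-\frac{\|\dot z\|^2}E+\frac{2q^2K}S\le-\frac{\|v\|^2}E+\frac{q^2K}{S}\cdot\frac{2E-K}{E}\le\frac ES\left(-\chi^2+4q^2\frac\Lambda E\right).$$
By (9), Young's inequality and $E\le1$, we have $4q^2\Lambda/E\le\chi^2/2+CE^\delta$.

*Step 4: the interval is infinite.* By (7) and (8), $E\le C\dot S$ and $E^\delta\le C\kappa^\delta S^{-q\delta}$. Integrating (10) gives
$$\log\frac{M(t)}{M(0)}\le C\kappa^\delta\int_{S(0)}^\infty x^{-1-q\delta}dx\le C'\kappa^\delta.$$
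Choose $\kappa_0$ so that $C'\kappa_0^\delta<\log2$. Then $M$ never reaches $2M(0)$. ∎

From now on, $\kappa\le\kappa_0$ is fixed and constants may depend on it. Put $\eta=q\delta\le1$, so that $E^\delta\asymp S^{-\eta}$. By (10) and $\dot S\asymp E$, for a sufficiently large constant $B$ the function $\Phi=M+BS^{-\eta}$ satisfies
$$\dot\Phi\le-c\,\frac ES\left(\chi^2+S^{-\eta}\right). \tag{11}$$

**Lemma 5 (Growth).** The quantity $M$ converges to some $M_\infty>0$. Moreover,
$$r^{2L}\asymp1+t,\qquad \frac{r^{2L}}t\to4qL\kappa M_\infty,\qquad \frac1t\int_0^t\chi^2\,d\tau\to0.$$

*Proof.* By (7),
$$\frac d{dt}S^L=2qLS^qK=4qL\kappa M\,(1-\Lambda/E). \tag{12}$$
By (8), this lies between two positive constants. Thus $S^L\asymp1+t$, and $E/S=\kappa MS^{-L}\asymp1/(1+t)$.

The function $\Phi$ is positive and decreasing, and $S\to\infty$, so $M$ converges. Its limit is positive by (8). Integrating (11) gives $\int_0^\infty\chi^2/(1+t)\,dt<\infty$. By Kronecker's lemma, the time average of $\chi^2$ tends to zero. By (9) and $E\to0$, so does the time average of $\Lambda/E$. Integrating (12) and using (6) finishes the proof. ∎

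**Lemma 6 (Convergence in direction).** The curve $\omega(t)$ has finite length.

*Proof.* The KL inequality needs a bounded domain, so we change coordinates. Define
$$\widehat\Phi(a,w,u)=\Phi\left(u^{q/\eta}a,\ u^{-1/\eta}w\right)$$
on the set $\|a\|^2<4M(0)+1$, $\frac12<\|w\|<2$, $0<u<u_1$. For small $u_1$ we have $S>0$ there, so $\widehat\Phi$ is nonnegative, locally Lipschitz and semialgebraic. For large $t$, the trajectory is represented in this set by $(A,\omega,u)$ with $u=r^{-\eta}$. Note that $u^2\asymp S^{-\eta}\asymp E^\delta$.

Since $-\dot z\in\partial E$ and $S$ is smooth, $\partial\Phi(z)$ contains
$$\xi=-\frac ME\dot z+\left(\frac{2qM}S-2B\eta S^{-\eta-1}\right)e=-\frac MEv+b\,e,$$
where, by (7),
$$bS=2qM\left(1-\frac K{2E}\cdot\frac S{\|e\|^2}\right)-2B\eta S^{-\eta}.$$
Here $K/(2E)=1-\Lambda/E$, and $S/\|e\|^2=1+O(1/S)$ by (6). Using (9) and $\eta\le1$, we obtain $|b|S\le Cu^2(1+\chi)$ for large $t$.

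The change of coordinates is a smooth submersion, so the Clarke chain rule holds with equality (Clarke, 1983, Theorem 2.3.10). Therefore $\partial\widehat\Phi(A,\omega,u)$ contains
$$\widehat\xi=\left(r^{-q}\xi_H,\ r\xi_\phi,\ -\frac{\langle\xi,e\rangle}{\eta u}\right).$$
Since $\langle\xi,e\rangle=b\|e\|^2$,
$$\|\widehat\xi\|\le Cr\|\xi\|+C|b|S/u\le C(\chi+u).$$

By (11), $\Phi$ decreases strictly to $M_\infty$. Apply the KL inequality to $\widehat\Phi-M_\infty$. For large $t$,
$$-\frac d{dt}\psi(\Phi-M_\infty)\ge\frac{-\dot\Phi}{\|\widehat\xi\|}\ge c\,\frac ES\cdot\frac{\chi^2+u^2}{\chi+u}\ge c\,\frac{E\chi}S=c\,\frac{\|v\|}{\sqrt S}.$$
The $\phi$-component of $e$ is radial, so (7) gives $\|\dot\omega\|\le\|v\|/r\le C\|v\|/\sqrt S$. Integrating and using $\psi\ge0$ proves the lemma. ∎

### B.3 The Depth Law

*Proof of Theorem 1.* We verify Lemma 2 with $\mathcal P$ the set of all pairs. Condition (a) follows from (8) and $\Lambda\le E\to0$. Conditions (b) and (d) are Lemmas 5 and 6.

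For (c), monotonicity of $E$ and $K\asymp E$ give $\|H(\tau)\|\le C\|H(s)\|$ for all $\tau\ge s$. With (4), this proves the first part of (c).

Fix $D>0$. By Lemma 5, $E=\kappa MS^{-q}$ is asymptotic to a constant times $t^{-q/L}$. Hence, for $s\le\tau\le s+D$,
$$\|H(\tau)-H(s)\|^2\le D\,\bigl(E(s)-E(s+D)\bigr)=o(E(s))=o(h(s)).$$
The weights in (4) have total mass $2-e^{-\kappa(t-s)}=\mu_{t-s}$. Their mass on times beyond $s+D$ is at most $2e^{-\kappa D}$. Thus, uniformly in $t\ge s$,
$$\|W_1(t)V_s-\mu_{t-s}H(s)\|\le\left(o(1)+Ce^{-\kappa D}\right)\|H(s)\|.$$
Letting $D\to\infty$ proves (c). The remaining claims are Lemmas 5 and 6. ∎

### B.4 Alignment

*Proof of Theorem 4.* For large $s$ and $t\ge2s$, Lemma 5 shows that $r_t/(r_t-r_s)$ is positive and bounded. Since $\Delta=(r_t-r_s)\omega_s+r_t(\omega_t-\omega_s)$, Lemma 6 gives
$$\Delta/\|\Delta\|=\omega_s+o(1). \tag{13}$$

*Part 1.* At a point of differentiability, the gradient with respect to $W_l$ of one output on example $i$ has norm at most $\|HZ_{\cdot i}\|\prod_{j\ge2,\,j\ne l}\|W_j\|$. Summing the squares and using Maclaurin's inequality gives
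$$\|J\|^2\le p\|Z\|^2h\cdot q\,(r^2/q)^{q-1}=p\|Z\|^2q^{2-q}\|A\|^2/r^2.$$
This bound passes to all Clarke Jacobians. In particular, $r_sJ$ is bounded at time $s$.

By Lemma 1, $r_sJ\omega_s=qF(z_s)\to qY$. With (13), it follows that
$$\frac{\alpha(J^\top J,\Delta)}{\dim\phi}=\frac{q^2\|Y\|^2+o(1)}{r_s^2\|J\|^2}\ge(1-o(1))\,\frac{q^q\|Y\|^2}{p\|Z\|^2\|A_s\|^2}.$$
Now substitute $\|A_s\|^2\le4M(0)=2h_0(r_0^2+q^2h_0)^q$.

*Part 2.* The time average of $\chi^2$ tends to zero, so $\chi(s)\to0$ along a set of density one. In (7), the radial term of $\dot\phi$ has norm $qKr/\|e\|^2\asymp E/\sqrt S$, whereas $\|v\|=\chi E/\sqrt S$. Along this set, therefore,
$$\dot\phi(s)/\|\dot\phi(s)\|=\omega_s+o(1). \tag{14}$$
By the chain rule for Clarke Jacobians (Clarke, 1983, Theorem 2.6.6), $\dot\phi(s)=J^\top(Y-F)$ for some Jacobian $J$ of task $s$. This vector lies in the range of $J^\top J$. Combining (13) and (14) proves the claim.

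*Part 3.* Let $a$ be the $n$-column matrix of activations entering layer $l\ge2$. The loss depends on $W_l$ only through $W_la$. Hence, at points of differentiability, $|\langle\nabla_{W_l}\Lambda,Q\rangle|\le C\|Qa\|$ for all matrices $Q$, with $C$ locally uniform. The inequality passes to Clarke subgradients, so the rows of $\dot W_l$ lie in the column space of $a$. Thus $\dot W_l$ has rank at most $n$. By (14), so does layer $l$ of $\lim_s\omega_s$. ∎

### B.5 Mitigation and Finite Input Dimension

*Proof of Proposition 5.* Lemma 3 holds with $E$ replaced by $E_\lambda=E+\lambda r^2/2$. This function is coercive, so $z(t)$ is bounded. Let $E_\infty$ be the limit of $E_\lambda(z(t))$.

If this limit is attained, $z$ is constant from then on. Otherwise, the KL inequality gives $-\frac d{dt}\psi(E_\lambda-E_\infty)\ge\|\dot z\|$ for large $t$. In both cases $z$ converges to some $z_\infty=(H_\infty,\phi_\infty)$.

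Put $F_\infty=F(z_\infty)$. Then $\|F_\infty-Y\|^2\le2E_\lambda(z(0))=\kappa h_0+\lambda r_0^2$. By (4), $W_1(t)V_s=\mu_{t-s}H_\infty+o(1)$ uniformly in $t\ge s$. Continuity and homogeneity of $F$ give the conclusion. The argument also applies when $\phi$ is empty. ∎

*Proof of Proposition 6.* By the law of large numbers in $C([0,T]^2)$, the matrices $\Xi_s^\top\Xi_t$ converge uniformly in probability to $e^{-\kappa|t-s|}I$. So do the matrices $\Gamma_d(s,t)=V_s^\top V_t$. It therefore suffices to consider deterministic $\Gamma_d$ with this uniform limit, and to show that every sequence of solutions has a subsequence converging to a trajectory of Protocol I.

By Lemma 3, all trajectories of Protocol I stay in a ball $\|z\|\le R$ on $[0,T]$. Stop the $d$-dimensional solution at the first time $T_d$ when $\|z\|=R+1$, taking $T_d=T$ if there is no such time. Set its subgradient $(G_d,g_d)$ to zero afterwards. These subgradients are uniformly bounded. Along a subsequence, they converge weakly in $L^2$ to some $(G,g)$, and $T_d\to T'$.

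The functions
$$W_1(t)V_s=H_0\Gamma_d(0,s)-\int_0^tG_d(\tau)\Gamma_d(\tau,s)\,d\tau$$
then converge pointwise to the right side of (5), and the convergence is uniform by equicontinuity. The same holds for $\phi(t)$. By Mazur's lemma and the upper semicontinuity and convexity of $\partial\Lambda$, we have $(G,g)\in\partial\Lambda(z)$ almost everywhere on $[0,T']$.

The limit is thus a trajectory of Protocol I on $[0,T']$, and $\|z(T')\|\le R$. Consequently no stopping occurs for large $d$ in the subsequence, and $T'=T$. ∎

## C Extending the Depth Law to Discrete Tasks

In both discrete protocols we verify Lemma 2 for $\mathcal P=\{s\le t\le Rs\}$. This proves Theorem 2.

### C.1 Orthogonal Tasks

*Proof of Theorem 2 for Protocol II.* Before task $t$, we have $W_1V_t=0$. The unique smallest change of $W_1$ that produces the code $H$ is $HV_t^\top$. Hence $W_1(t)V_s=H_s$ for $t\ge s$, which is (c). Moreover,
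$$(H_t,\phi_t)\in\arg\min\left\{\|H\|^2+\|\phi-\phi_{t-1}\|^2:\ F(H,\phi)=Y\right\}.$$
A minimizer exists because the constraint set is closed and nonempty. Since $Y\neq0$, we have $r_t>0$.

Put $N_t=\|A_t\|^2$ and $D_t=r_t^{2q+1}r_{t-1}\|\omega_t-\omega_{t-1}\|^2$. Compare the minimizer with the feasible point $(b^{-q}H_{t-1},b\phi_{t-1})$, where $b=r_t/r_{t-1}$. Using
$$\|\phi_t-\phi_{t-1}\|^2=(r_t-r_{t-1})^2+r_tr_{t-1}\|\omega_t-\omega_{t-1}\|^2,$$
we obtain
$$N_t+D_t\le N_{t-1}.$$
By Lemma 1, $N_t\ge\|Y\|^2/\|Z\|^2$. Thus $N_t$ decreases to some $N_\infty>0$, and $\sum_tD_t<\infty$. This proves (a).

The feasible points $(b^{-q}H_t,b\phi_t)$ have minimal cost at $b=1$. Differentiating in $b$ gives $\langle\phi_t-\phi_{t-1},\phi_t\rangle=qh_t$. Equivalently,
$$r_t^{2q+1}(r_t-r_{t-1})=qN_t-D_t/2\ \longrightarrow\ qN_\infty .$$
Hence $r_t\to\infty$ and $r_t/r_{t-1}\to1$. Since $2q+1=2L-1$, we get $r_t^{2L}-r_{t-1}^{2L}\to2qLN_\infty$, which proves (b).

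Finally, (b) gives $\|\omega_j-\omega_{j-1}\|^2\le CD_j/j$. By the Cauchy–Schwarz inequality,
$$\|\omega_t-\omega_s\|^2\le C\log(t/s)\sum_{j>s}D_j,$$
which proves (d). ∎

### C.2 Correlated Tasks

*Proof of Theorem 2 for Protocol III.* Write $Y=y$. We may assume $y>0$, replacing $(F,y)$ by $(-F,-y)$ if necessary. Before task $t$, the rows of $W_1$ lie in the span of the earlier frames. Task $t$ therefore starts from $(\rho H_{t-1},\phi_{t-1})$, where $F=\rho y$.

*One task.* The flow is $\dot z=(y-F)(P,Q)$ with $(P,Q)\in\partial F$. By the chain rule, $\dot F=(y-F)\|(P,Q)\|^2$, so $F$ stays in $[\rho y,y)$. Let primes denote derivatives in the time variable $\int(y-F)$. By Lemma 1,
$$(\log\|H\|)'=F/h,\qquad(\log r)'=qF/r^2,\qquad(r^2-qh)'=0.$$
Let $P_\perp$ and $Q_\perp$ be the components of $P$ and $Q$ orthogonal to $H$ and $\phi$, respectively. The normalized output $m=F/(\|H\|r^q)\le\|Z\|$ satisfies
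$$(\log m)'=\left(\|P_\perp\|^2+\|Q_\perp\|^2\right)/F\ge0. \tag{15}$$

Both $m$ and $r$ are unchanged at the switch between tasks, so they are nondecreasing throughout training. It follows that $\|H\|=F/(mr^q)\le\|H_0\|$, and then $\|P\|\ge F/\|H\|\ge c$. Hence $y-F$ decays exponentially. Since $r^2-qh$ is constant, $z$ is bounded during the task, so it converges to a point with $F=y$.

*Growth.* At the ends of tasks, $m_t$ increases to a finite limit $m_\infty$, and $\|A_t\|=y/m_t$. This proves (a). Put $S_t=r_t^2-qh_t$. Conservation within each task gives
$$S_t-S_{t-1}=q(1-\rho^2)h_{t-1},\qquad h_t=y^2m_t^{-2}r_t^{-2q}.$$
If $r_t$ were bounded, these increments would be bounded below, contradicting $S_t\le r_t^2$. So $r_t\to\infty$, $h_t\to0$ and $S_t\sim r_t^2$. Therefore $S_t^L-S_{t-1}^L\to qL(1-\rho^2)y^2/m_\infty^2$, which proves (b).

*Directions.* We have $\|\omega'\|=\|Q_\perp\|/r$. Applying the Cauchy–Schwarz inequality with (15) over tasks $s+1,\dots,t$ gives
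$$\|\omega_t-\omega_s\|^2\le q^{-1}\log(m_t/m_s)\,\log(r_t/r_s),$$
which proves (d).

The sequence $\|H_j\|$ is nonincreasing, and its successive ratios tend to $1$. The same Cauchy–Schwarz argument bounds the squared distance between the directions of $H_j$ and $H_{j-1}$ by $\log(m_j/m_{j-1})\log(1/\rho)$, which tends to zero. Thus $H_j=H_{j-1}+o(\|H_{j-1}\|)$.

Task $j$ changes $W_1$ by $(H_j-\rho H_{j-1})V_j^\top$, so
$$W_1(t)V_s=H_s+\sum_{j=s+1}^t\rho^{j-s}(H_j-\rho H_{j-1}).$$
The summands are bounded by $2\rho^{j-s}\|H_s\|$. By dominated convergence, the right side equals $(1+\rho-\rho^{t-s+1})H_s+o(\|H_s\|)$, uniformly in $t\ge s$. This is (c). ∎

### C.3 Average Forgetting

*Proof of Corollary 3.* Put $s=xt$ with $x\in(0,1)$, rounding up in the discrete protocols. By Theorems 1 and 2, $f_{\theta(t)}(X_s)\to\mu x^{-\gamma}Y$ for each $x$. By Lemma 2, its norm is at most $Cx^{-\gamma}$, which is square integrable because $2\gamma<1$. The convergence therefore holds in $L^2(0,1)$.

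We have
$$\int_0^1x^{-2\gamma}dx=L,\qquad \int_0^1x^{-\gamma}dx=\frac{2L}{L+1}.$$
The first limit is thus $\int_0^1(\mu x^{-\gamma}-1)^2dx=\mu^2L-4\mu L/(L+1)+1$. Minimizing the quadratic in $a$ and passing to the limit gives the second:
$$1-\frac1L\left(\frac{2L}{L+1}\right)^2=\left(\frac{L-1}{L+1}\right)^2. \qquad ∎$$
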